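\documentclass[11pt, a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage{tikz}
\usepackage{enumitem}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\problem}{\textsc{MB Poset Positional Game}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\PSPACE}{\textsf{PSPACE}}
\newcommand{\WS}{\mathcal{F}}

\title{A Short Hardness Proof for Poset Positional Games\\ of Height 3 with One Winning Vertex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a poset positional game, a vertex may be claimed only after all the vertices below it. Bagan et al.\ proved that finding the winner of such a game in the Maker-Breaker convention is \NP-hard, even if the poset has height 3 and the only winning set is a single vertex. We give a simpler proof of this theorem. We modify their construction so that the board splits into two halves of equal size, and each player's strategy becomes a single rule.

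We then extend the argument, in a separate section, to show that the problem is \PSPACE-complete under the same restrictions.
\end{abstract}

\section{Introduction}

\subsection{General motivation}

\textbf{Positional games.} The study of positional games goes back to Hales and Jewett~\cite{hales} and to Erd\H{o}s and Selfridge~\cite{erdos}. In a \emph{Maker-Breaker game}, two players take turns claiming the vertices of a hypergraph, whose edges are called \emph{winning sets}. Maker wants to own a whole winning set, and Breaker wants to stop her. Schaefer~\cite{schaefer} showed that finding the winner is \PSPACE-complete. Winning sets of size 6 suffice for this by a result of Rahman and Watson~\cite{rahman}, and Galliot~\cite{galliot4} has since lowered the size to 4. For size at most 3, Galliot, Gravier and Sivignon~\cite{galliot3} gave a polynomial-time algorithm.

\textbf{Poset positional games.} In Connect-4, a cell cannot be played until the cells under it are filled. To capture rules of this kind, Bagan, Duch\^ene, Galliot, Gledel, Mikala\v{c}ki, Oijid, Parreau and Stojakovi\'c~\cite{bagan} equipped the board with a partial order. They classified the complexity of the resulting games for posets of small height, posets of bounded width and unions of chains.

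The present paper concerns their main result on height, which shows that the order alone can make the game hard. Suppose that there is just one winning set, made of one vertex. Then the problem is polynomial for posets of height 2, but \NP-hard for posets of height 3. We know of no proof of this hardness theorem other than the original one, and our purpose is to give a simpler one.

\subsection{Framework of poset positional games}

Following~\cite{bagan}, a \emph{poset positional game} $(X,\WS,P)$ consists of a finite set $X$ of \emph{vertices}, a family $\WS\subseteq 2^X$ of winning sets, and a poset $P$ on $X$. If $u<v$ in $P$, we say that $u$ is \emph{below} $v$ and that $v$ is \emph{above} $u$. The \emph{height} of $P$ is the largest number of vertices in a chain.

A vertex is \emph{available} if it is unclaimed and every vertex below it is claimed. Maker and Breaker claim available vertices in turn, Maker first, until none is left. A \emph{round} is a move of Maker together with the next move of Breaker. Maker wins if she owns all the vertices of some winning set, and Breaker wins otherwise.

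\noindent\problem\\
\textbf{Input:} A poset positional game $(X,\WS,P)$.\\
\textbf{Output:} The winner under optimal play, with Maker moving first.

All our games have $\WS=\{\{x\}\}$ for some vertex $x$, so the winner is whoever claims $x$.

\subsection{Exposition of the results}

Section~\ref{sec:height} treats both sides of the complexity jump for one winning set of size 1. For completeness, we first recall the short argument of~\cite{bagan} for height 2. We then give our proof of \NP-hardness for height 3 (Theorem~\ref{thm:np}). It can be read on its own, and relies only on the \NP-completeness of \textsc{Independent Set}.

The original proof is a reduction from \textsc{Set Cover}. It uses a parity lemma on the last predecessor of $x$, strategies in several stages for both players, and a bound on the number of elements missed by a partial cover. We keep the outline of its board: two maximal vertices, a stock of waiting moves and a padding set. We also keep the idea of answering a move in one set by a move in another. There are two changes.
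\begin{itemize}[noitemsep]
\item The waiting moves no longer have to be played before the other vertices that Maker wants to clear. All these vertices then form one half of the board, and the game is a race between the two halves from its first move. This removes the stages and the parity lemma.
\item We start from a graph and repeat each edge so many times that one edge supplies all the moves Maker needs. This removes the bound on partial covers.
\end{itemize}
Both ingredients of the second change have precedents. Lenstra and Rinnooy Kan~\cite{lenstra} placed edges after their endpoints, with padding, in hardness proofs for scheduling. J\"arleberg and Sj\"ostrand~\cite{pomax} rewarded a player by uncovering a supply of extra moves in pomax games, where each element of the poset is reserved for one player.

In Section~\ref{sec:pspace}, we give Maker a head start in the same race. This shows that the problem is \PSPACE-complete for height 3 and one winning set of size 1 (Theorem~\ref{thm:pspace}), which to our knowledge is new.

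\section{Posets of small height}\label{sec:height}

\subsection{Posets of height 2}

The following statement and its proof are due to Bagan et al. Neither is used later.

\begin{theorem}[{\cite[Theorem 5]{bagan}}]\label{thm:poly}
For posets of height 2 and a single winning set of size 1, \problem\ has a polynomial-time algorithm.
\end{theorem}

\begin{proof}
If $x$ is minimal, Maker claims it at once. Otherwise, for each $z<x$, let $p(z)$ count the vertices $v$ with $v\not\geq z$. Suppose that $z$ is the only unclaimed vertex below $x$. Whoever claims $z$ loses, and another move exists exactly until those $p(z)$ vertices are claimed. So Maker wins from this position if and only if $p(z)$ is odd.

Call $z$ even or odd according to $p(z)$, and let $e$ and $o$ be the numbers of even and odd vertices below $x$. All of them are minimal. If $e\leq o$, Maker claims even vertices, so that they run out before the odd ones, and she wins. If $e>o$, Breaker wins in the same way by claiming odd vertices.
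\end{proof}

\subsection{Posets of height 3}

\begin{theorem}[{\cite[Theorem 9]{bagan}}]\label{thm:np}
For posets of height 3 and a single winning set of size 1, \problem\ is \NP-hard.
\end{theorem}

\begin{proof}
Given a graph $G=(V,E)$ and an integer $k\geq 1$, it is \NP-complete to decide whether $G$ has an independent set of size $k$~\cite{karp}. We may assume that $E\neq\varnothing$. Let $n=|V|$. The board $X$ is the disjoint union of two halves:
\begin{itemize}[noitemsep]
\item $A=K\cup E^*\cup\{x\}$, where $|K|=k$ and $E^*$ consists of $n$ copies of each edge;
\item $B=V\cup Z\cup\{y\}$, where $|Z|=k+n(|E|-1)$, so that $|A|=|B|$.
\end{itemize}
Each copy of an edge is above its two endpoints, and each vertex of $Z$ is above all of $V$. The vertex $y$ is above $V\cup Z$, and $x$ is above $X\setminus\{x,y\}$. This poset has height 3 (see Figure~\ref{fig:np}). The only winning set is $\{x\}$.

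\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,
  box/.style={draw, rounded corners, minimum height=7mm, minimum width=15mm},
  dot/.style={draw, circle, inner sep=1pt, minimum size=6mm}]
\node[box] (K) at (-3,0) {$K$};
\node[box] (E) at (0,1.4) {$E^*$};
\node[box] (V) at (4,0) {$V$};
\node[box] (Z) at (4,1.4) {$Z$};
\node[dot, draw=red, very thick] (x) at (0,2.8) {$x$};
\node[dot] (y) at (4,2.8) {$y$};
\draw[->, thick] (K) -- (x);
\draw[->, thick] (E) -- (x);
\draw[->, thick, dashed] (V) -- (E);
\draw[->, thick] (V) -- (Z);
\draw[->, thick] (Z) -- (y);
\draw[->, thick] (Z) -- (x);
\draw[dotted] (2,-0.5) -- (2,3.6);
\node at (1.5,3.4) {$A$};
\node at (2.5,3.4) {$B$};
\end{tikzpicture}
\caption{The two halves of the board. Solid arcs join every vertex of one set to every vertex of the other. The dashed arc joins each vertex of $G$ to the copies of its incident edges.}
\label{fig:np}
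\end{figure}

We note three facts.
\begin{enumerate}[label=(F\arabic*)]
\item \emph{Maker wins if and only if the last move of the game is in $B$.} Indeed, $|X|$ is even and $x$ is above $|X|-2$ vertices, so $x$ is claimed in the last round. Either Breaker ends the game with $x$, or Maker claims $x$ and Breaker ends it with $y$.
\item \emph{If $B$ has an unclaimed vertex, it has an available one}, since no vertex of $A$ is below a vertex of $B$.
\item \emph{If all of $V$ is claimed, and $A$ and $B$ have the same positive number of unclaimed vertices, then $A$ has an available vertex.} Any unclaimed vertex of $A\setminus\{x\}$ will do. If there is none, only $x$ and $y$ remain, and $x$ is available.
\end{enumerate}
We show that Breaker wins if and only if $G$ has an independent set of size $k$.

Suppose that $I$ is such a set. \emph{Breaker plays in $B$ as long as he can, taking vertices of $I$ first.} One of Maker's first $k+1$ moves is then in $B$. Otherwise, Breaker's first $k$ moves would be the vertices of $I$, no copy of an edge would become available, and her $k+1$ moves would all lie in $K$, which is too small. The game has $|B|>k+1$ rounds, so this move of Maker comes before the last round. With its help, and by (F2), Breaker exhausts $B$ within $|B|-1$ rounds. He wins by (F1).

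Suppose now that there is no such set. \emph{Maker starts in $A$, and then always plays in the half where Breaker has not just played.} After each of her moves, $A$ has one more claimed vertex than $B$. So the last move is in $B$, and she wins by (F1).

It remains to see that she can follow this rule. When she must play in $B$, it has two more unclaimed vertices than $A$, and (F2) applies. When she must play in $A$, both halves have the same number $i$ of claimed vertices. If all of $V$ is claimed, (F3) applies. Otherwise, the $i$ claimed vertices of $B$ lie in $V$, and $i<n$. If $i<k$, some vertex of $K$ is available. If $i\geq k$, these $i$ vertices include both endpoints of an edge, and one of its $n$ copies is available.
\end{proof}

\section{\PSPACE-completeness for posets of height 3}\label{sec:pspace}

In the game above, a single forced move in $B$ is fatal for Maker. If $B$ has $2n$ more vertices than $A$, she can afford $n$ such moves. We now let her spend them on the existential variables of a quantified formula.

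\begin{theorem}\label{thm:pspace}
For posets of height 3 and a single winning set of size 1, \problem\ is \PSPACE-complete.
\end{theorem}

\begin{proof}
A game lasts $|X|$ moves, so the problem is in \PSPACE. For hardness, we use the \PSPACE-complete problem \textsc{3-QBF}~\cite{stockmeyer}: decide the truth of
\[
\psi=\exists p_1\forall q_1\cdots\exists p_n\forall q_n\ \varphi,
\]
where $\varphi$ is a conjunction of clauses with at most three literals each. Equivalently, Satisfier chooses the $p_i$ and Falsifier the $q_i$, in the order shown, and $\psi$ is true if and only if Satisfier can force $\varphi$ to hold. We add to $\varphi$ the $n$ clauses $p_i\vee\neg p_i$, and let $m$ be the resulting number of clauses.

\textbf{Construction.} Let $V$ be the set of the $4n$ literals, and let $S\subseteq V$. We say that $S$ \emph{sets} a variable if it contains at least one of its two literals. An index $i$ is \emph{pending} if $S$ sets $p_i$, does not set $q_i$, and, when $i>1$, sets $q_{i-1}$. We call $S$ \emph{good} if some index is pending or $S$ meets every clause, and \emph{bad} otherwise. Define
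\[
f(S)=(2n+1)\bigl(1+2m\cdot\#\{\text{pending indices}\}-2\cdot\#\{\text{clauses disjoint from }S\}\bigr).
\]
Then $f(S)\geq 2n+1$ if $S$ is good, and $f(S)\leq-(2n+1)$ if $S$ is bad.

Let $s_\ell\in\{0,1\}$ indicate whether $\ell\in S$. The product $\prod_{\ell\in C}(1-s_\ell)$ indicates that a clause $C$ is disjoint from $S$, and $1-(1-s_v)(1-s_{\neg v})$ indicates that a variable $v$ is set. The indicator of a pending index is a product of at most three expressions of the latter kind or their complements. Expanding, and repeating terms in place of coefficients, we write $f(S)+|S|$ as a sum of $O(n^2m)$ terms $\pm\prod_{\ell\in T}s_\ell$, where $T\subseteq V$ may be empty.

For each term we create a vertex, whose set of smaller vertices is $T$. We put it in $A_0$ if the sign is positive, and in $B_0$ otherwise. If $a(S)$ and $b(S)$ count the vertices of $A_0$ and $B_0$ with $T\subseteq S$, then
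\[
a(S)-b(S)-|S|=f(S).
\]
The board $X$ is the disjoint union of
\[
A=A_0\cup Z_A\cup\{x\}\qquad\text{and}\qquad B=V\cup B_0\cup Z_B\cup\{y\},
\]
where $|Z_A|=|V|+|B_0|$ and $|Z_B|=|A_0|+2n$, so that $|B|=|A|+2n$. Each vertex of $Z_A\cup Z_B$ is above all of $V$. As before, $y$ is above $B\setminus\{y\}$, $x$ is above $X\setminus\{x,y\}$, and the only winning set is $\{x\}$. The poset has height 3 and is built in polynomial time. Facts (F1)--(F3) hold with the same proofs.

From now on, $S$ is the set of claimed literals. Let $\lambda$ be the number of unclaimed vertices of $B$ minus that of $A$. It starts at $2n$, rises by one with each move in $A$, and falls by one with each move in $B$. Thus it is even on Maker's turns and odd on Breaker's.

While $S\neq V$, at most $a(S)$ vertices of $A$ are claimed, with equality if none is available. Likewise, at most $b(S)+|S|$ vertices of $B$ are claimed, with equality if none of $B_0$ is available. Hence, for $S\neq V$:
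\begin{enumerate}[label=(\alph*), noitemsep]
\item if $S$ is good and $A$ has no available vertex, then $\lambda\geq 2n+f(S)\geq 2n+2$;
\item if $S$ is bad and $B_0$ has no available vertex, then $\lambda\leq 2n+f(S)<0$.
\end{enumerate}

\textbf{If $\psi$ is true, Maker wins.} Fix a winning strategy for Satisfier. A \emph{line} is an initial segment, possibly empty, of a play following this strategy, written as the sequence of literals made true.

Maker plays in $A$ whenever she can. If she cannot and $S$ is good, she plays anywhere. If she cannot and $S$ is bad, she considers a longest line contained in $S$. This line is not a complete play, since $S$ misses a clause. It does not end with a literal of any $p_i$ either: as $i$ is not pending, $S$ would set $q_i$ and the line could be extended. So its length is even and less than $2n$, and Satisfier's next literal is unclaimed. Maker claims that literal, and we call this a \emph{paid} move. Each paid move increases the maximum length of a line contained in $S$, so there are at most $n$ of them.

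As long as $S\neq V$ on her turn, her move leaves $\lambda\geq 2(n-j)+1$, where $j$ counts her paid moves so far. This follows by induction for moves in $A$ and paid moves, since Breaker lowers $\lambda$ by at most one per turn. For her other moves it follows from (a). In particular, she leaves $\lambda$ positive.

Once $S=V$, she continues to do so. Indeed, either $\lambda\geq2$ on her turn, or $\lambda=0$ and she plays in $A$ by (F3). So the last vertex is in $B$, and she wins by (F1).

\textbf{If $\psi$ is false, Breaker wins.} Fix a winning strategy for Falsifier, which gives $q_i$ as a function of $p_1,\dots,p_i$. If $\lambda<0$ on one of Breaker's turns, he keeps it negative by playing in $B$, using (F2). Then $B$ is exhausted before $A$, and he wins by (F1).

Until then, he uses the following rule. He claims a vertex of $B_0$ if one is available. Otherwise, he chooses a pending index $i$ and claims a literal of $q_i$. He takes the one prescribed by Falsifier's strategy if $S$ contains exactly one literal of each of $p_1,\dots,p_i$, and either one if not.

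Consider a turn of Breaker with $\lambda>0$, all his earlier moves having followed this rule. Those moves were in $B$, so $\lambda=2n+1-2t$, where $t$ counts Maker's moves in $B$. Hence $t\leq n$. Breaker has claimed at most one literal of each $q_i$ and no other literal, so $|S|\leq 2n$ and $S\neq V$.

Suppose that the rule gives him no move. Then no index is pending, and $S$ is good by (b), so $S$ meets every clause. In particular, it sets every $p_i$. Since $t\leq n$, Maker's moves in $B$ were exactly one literal of each $p_i$. As no index is pending, $S$ sets $q_1$, hence $q_2$, and so on up to $q_n$. Each $q_i$ was set by Breaker after $p_i$ and, if $i>1$, after $q_{i-1}$, hence after all of $p_1,\dots,p_i$. So $S$ is an assignment produced by Falsifier's strategy and misses a clause, a contradiction.

Thus Breaker can follow the rule, and $S\neq V$ on his turns, as long as $\lambda$ has been positive on each of them. Since $S=V$ on his last turn, $\lambda$ is negative on one of his turns, and he wins.
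\end{proof}

\begin{remark}
As observed in~\cite{bagan}, a game whose only winning set is $\{x\}$ is the same game in the Maker-Maker convention, where the first player to own a winning set wins. Theorems~\ref{thm:np} and~\ref{thm:pspace} therefore hold in that convention too.
\end{remark}

\section{Conclusion and future work}

Viewing the game as a race between two parts of the board shortens the hardness proof of Bagan et al. It also completes their classification by height for one winning set of size 1: the problem is polynomial up to height 2, and \PSPACE-complete once height 3 is allowed. We close with two questions.
\begin{itemize}[noitemsep]
\item Our reductions use all three levels of the poset. They do not settle the case of height 2 with two winning sets of size 1, which was raised in~\cite{bagan}.
\item In both reductions, $x$ has many immediate predecessors. Does the problem remain hard for height 3 and the single winning set $\{x\}$ when their number is bounded?
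\end{itemize}

\end{document}
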